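# How Hard Is Reinforcement Learning with a Good Representation? A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Kakade, Wang and Yang showed that reinforcement learning can require exponentially many samples even when $d$ features approximate the $Q$-function of every policy to within $\delta$. Their instances are deterministic, with two actions and horizon $H$, and their bound is $\exp(\Omega(\min\{H,d\delta^2\}))$.

We determine how far this bound can be improved. In the same setting, for $d\ge H$, the correct exponent is $\min\{H,(d\delta^2H^2)^{1/3}\}$. We prove the lower bound with known transitions. We match it with an algorithm that only runs episodes, up to a factor $O(\log^{1/3}d)$ in the exponent and a polynomial prefactor. For example, at $\delta=1/\sqrt d$ the earlier bound is a constant, whereas $2^{\Omega(H^{2/3})}$ trajectories are necessary. We also treat any number of actions, and stochastic systems with a generative model. The remaining logarithmic factor is the one in the known estimates for the approximate rank of the identity matrix.

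## 1 Introduction

A feature extractor is good if linear functions of the features approximate the relevant value functions well. When the $Q$-function of every policy is approximated to within $\delta$, some linear policy loses at most $2\delta H$ over $H$ steps. Du et al. (2020) showed that finding a near-optimal policy can still take $\exp(\Omega(\min\{H,d\delta^2\}))$ trajectories. Their example has only two actions, so its difficulty comes from sequential decisions and not from a large action set.

Later work showed that an error of order $\delta\sqrt d$ is the right price for efficient learning in bandits (Van Roy and Dong, 2019; Lattimore et al., 2020). The corresponding price in MDPs with unrestricted action sets is $\delta H\sqrt d$ (Weisz et al., 2022). With two actions, this leaves a wide range. Polynomial algorithms need roughly $\delta\le 1/(H\sqrt d)$, while the lower bound says nothing until $\delta\ge1/\sqrt d$. We ask:

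<p align="center"><b>With few actions, how many samples does a representation of a given quality require?</b></p>

**Our Contributions.** Let $\varepsilon$ be the target suboptimality and put $\kappa=\delta H/\varepsilon$.

1. With two actions, deterministic systems require $2^{\Omega(K)}$ trajectories even when the transitions are known, where
$$K=\min\{H,\ \kappa+(d\kappa^2)^{1/3}\}.$$
2. This cannot be improved by more than a factor $O(\log^{1/3}d)$ in the exponent and a polynomial prefactor. The matching algorithm needs no simulator.
3. The same law holds for stochastic systems with a generative model when $\kappa\le1/8$. For $\kappa\ge3$ and $\varepsilon\le1/3$, stochastic systems admit no bound independent of the number of states.
4. When $\varepsilon$ is constant and $H$ and $d$ are polynomially related, we locate the threshold for polynomial sample complexity up to a constant factor. It is $\delta\asymp\log d/(H\sqrt d)$.

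Equivalently, in the range where the cube-root term determines $K$, the best suboptimality attainable with $N$ trajectories is about
$$\frac{\delta H\sqrt d}{(\log N)^{3/2}}.$$
Extra samples help in two ways. They let the agent consult the features less often, and they make each consultation more accurate. Our lower bound shows that no further gain is possible.

The results also separate value-based from model-based learning, for which Du et al. obtained the same bound (Section 5).

## 2 Related Work

| Result | Actions | Setting | Sample complexity |
|---|---|---|---|
| *Previous bounds* | | | |
| Du et al. (2020) | 2 | deterministic, Known Transition | $\exp\Omega(\min\{H,d\delta^2\})$ |
| Weisz et al. (2022) | unrestricted | discounted, simulator | $\exp\Omega(d\delta^2H^2)$ |
| Weisz et al. (2022) | any | discounted, simulator | polynomial if $\delta\lesssim 1/(H\sqrt d)$, up to logarithms |
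| *This work* | | | |
| Theorem 4.5 | 2 | deterministic, Known Transition | $\exp\Omega(\min\{H,(d\delta^2H^2)^{1/3}\})$ |
| Theorem 4.5 | 2 | deterministic, RL | $\mathrm{poly}(d)\exp O(\min\{H,(d\delta^2H^2\log d)^{1/3}\})$ |

**Table 1.** Results when all $Q$-functions are approximately linear, for constant $\varepsilon$ and $d\ge H$. In the discounted rows, $H$ is the effective horizon.

### 2.1 Previous Lower Bounds

Du et al. (2020) hide one reward in a binary tree and obtain features from a low-rank approximation of the identity matrix. Their tree is our building block. Lattimore et al. (2020) rescale the construction to get $\exp(\Omega(d\delta^2/\varepsilon^2))$ for bandits.

Weisz et al. (2022) show that errors accumulate over the horizon. Their bound places no limit on the number of actions, and our upper bound shows that its episodic analogue is false with two actions. When only $Q^*$ is linear and there are many actions, hardness holds even at $\delta=0$ (Weisz et al., 2021).

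### 2.2 Previous Upper Bounds

**Polynomial algorithms.** For small $\delta$, efficient algorithms are known with a generative model (Lattimore et al., 2020), with a local simulator (Yin et al., 2022; Weisz et al., 2022), and online (Weisz et al., 2023). Du, Lee, Mahajan and Wang (2020) and Ke et al. (2026) treat deterministic dynamics. We know of no earlier tight trade-off between $\delta$, $H$ and the sample size with few actions.

**Ideas that we borrow.**

- Backward policy fitting is due to Bagnell et al. (2003), and forward imitation to Ross and Bagnell (2010).
- Efroni et al. (2020) show that $L$-step lookahead divides the effect of value errors by $L$.
- Restarting whenever a core set grows, and analysing a virtual policy, come from Yin et al. (2022).
- Tensor powers are used by Alon (2009) to bound approximate rank and by Barvinok (2014) to approximate convex bodies. A triangular form of Alon's bound appears in arXiv:2612.14876. We prove the form we need using the ellipsoid update of Khachiyan (1996).
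- Our lookahead estimator is an instance of multilevel Monte Carlo (Giles, 2008; Syed and Wang, 2023).

## 3 Preliminaries

Throughout, $\log$ has base 2.

### 3.1 Episodic Reinforcement Learning

An MDP has $A\ge2$ actions, a finite state space divided into levels $0,\dots,H-1$, and a fixed initial state $s_0$. Rewards are nonnegative and sum to at most 1 along any trajectory from any state. A *deterministic system* has deterministic transitions and rewards.

A policy maps each state to a distribution over actions. We write $Q^\pi,V^\pi$ for its value functions and $Q^*,V^*$ for the optimal ones. A policy is $\varepsilon$-optimal if $V^\pi(s_0)\ge V^*(s_0)-\varepsilon$. We always take $0<\varepsilon\le1/2$.

### 3.2 Representations and Approximate Rank

The agent is given a feature extractor $\phi(s,a)\in\mathbb R^d$ and a number $\delta>0$. The following is Assumption 4.2 of Du et al. (2020).

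**Assumption 3.1.** For every policy $\pi$ and level $h$, there is $\theta_h^\pi\in\mathbb R^d$ such that $|Q^\pi(s,a)-\langle\theta_h^\pi,\phi(s,a)\rangle|\le\delta$ for all pairs $(s,a)$ at level $h$.

With $\|\cdot\|_\infty$ denoting the largest absolute entry of a matrix, define
$$\kappa=\frac{\delta H}{\varepsilon},\qquad \ell(m)=\lceil\log_Am\rceil,\qquad w(d,m)=\min_{\operatorname{rank}M\le d}\|I_m-M\|_\infty .$$
For $m>2$,
$$w(d,m)\le\min\big\{1/2,\ \sqrt{8\ln m/d}\big\}.\tag{1}$$
The first bound comes from the constant matrix with entries $1/2$. The second comes from the Gram matrix of random unit vectors (Du et al., 2020, Lemma A.1).

### 3.3 Query Models

- **RL.** Every trajectory starts at $s_0$.
- **Generative Model.** A trajectory may start at any state and stop at any time.
- **Known Transition.** The agent has a generative model and also knows the transitions.

The agent must return an $\varepsilon$-optimal policy with probability at least $0.9$. The returned policy has no access to a simulator. The *sample complexity* is the least worst-case number of trajectories with which this can be done under Assumption 3.1. The number of states is unrestricted, and we do not count computation.

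## 4 Main Results

### 4.1 Lower Bounds

**Theorem 4.1 (Lower bound for deterministic systems).** Let $d\ge2$ and $2\le m\le A^H$. Suppose that
$$\kappa\ge4\,\ell(m)\,w(d-1,m).$$
Then there is a family of deterministic systems satisfying Assumption 3.1 on which every algorithm needs at least $0.45m-1$ trajectories, even in the Known Transition model.

Random transitions create a second obstruction, which does not depend on $d$.

**Theorem 4.2 (Lower bound for stochastic systems).** If $H\ge2$, $\varepsilon\le1/3$ and $\kappa\ge3$, the sample complexity over general MDPs is infinite, even with $d=1$ in the Known Transition model.

### 4.2 Matching Upper Bounds

**Theorem 4.3 (Generative Model).** Let $m>d$. Suppose that $m>A^H$ or
$$\kappa\le\tfrac1{40}\,\ell(m)\,w(d,m).$$
Then $\mathrm{poly}(m,A,H,1/\varepsilon)$ trajectories from a generative model suffice for deterministic systems. If also $\kappa\le1/8$, they suffice for general MDPs.

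Theorems 4.1 and 4.3 are converses, up to a constant factor in $\kappa$, a polynomial in the sample size, and one feature. For deterministic systems we can also remove the simulator.

**Theorem 4.4 (RL model).** Let $q\ge1$ and $L\le H$ be integers with $L\ge60\kappa\sqrt{1+d/q}$. Then for deterministic systems, $HA^L(Hn+1)^2$ trajectories suffice in the RL model, where $n=2q\binom{d+q}{q}\ln(2/\delta)$.

### 4.3 The Cube-Root Law

**Theorem 4.5.** Let $A=2$ and $d\ge2$, and put
$$K=\min\{H,\ \kappa+(d\kappa^2)^{1/3}\},\qquad K'=\min\{H,\ \kappa+(d\kappa^2\log d)^{1/3}\}.$$
The sample complexity $N$ satisfies
$$\tfrac15\,2^{K/12}-1\ \le\ N\ \le\ \mathrm{poly}(d,H,1/\varepsilon)\cdot2^{O(K')}$$
in both of the following settings:

- **(a)** deterministic systems, in any of the three query models;
- **(b)** general MDPs with $\kappa\le1/8$, in the Generative Model or Known Transition model.

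For $\varepsilon=1/2$ and $d\delta^2<H$, this multiplies the exponent of Du et al. by a factor of order at least $(H/(d\delta^2))^{2/3}$. The two exponents meet at $\delta\approx\sqrt{H/d}$.

At the boundary of polynomial sample complexity, no logarithm is lost.

**Corollary 4.6.** Fix $\varepsilon$ and $A=2$. Let $d\to\infty$ with $H\le\mathrm{poly}(d)$ and $H/\log d\to\infty$. In either setting of Theorem 4.5, the sample complexity is polynomial in $d$ if and only if
$$\delta=O\!\left(\frac{\log d}{H\sqrt d}\right).$$

**What remains open.** We do not close the gap between $K$ and $K'$. By Theorems 4.1 and 4.3, doing so amounts to closing the logarithmic gap between (1) and the lower bound of Alon (2009).

Our lower bounds also hold for stochastic systems in the RL model, and when only $Q^*$ is assumed approximately linear. We do not claim matching upper bounds in those two settings.

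### 4.4 Proof Ideas

**Many short trees.** Place $H/L$ binary trees of depth $L$ in series, with all leaves of one tree leading to the root of the next. Hide a reward of about $\varepsilon L/H$ in each tree. A good policy must collect half of these rewards, and finding them takes about $2^L$ trajectories.

Since the leaves merge, all later trees add the same constant to $Q^\pi$ throughout a level. One feature absorbs that constant. Only one small reward remains to be approximated, so the error is about
$$\frac{\varepsilon L}{H}\sqrt{\frac Ld}.$$
Setting this equal to $\delta$ gives $L^3=d\kappa^2$.

**Why nothing is harder.** With $2^{O(L)}$ trajectories, the agent can search $L$ steps ahead, so it needs the features at only $H/L$ levels. It can also fit each linear predictor on $2^{O(L)}$ points, which lowers the extrapolation error from $\delta\sqrt d$ to about $\delta\sqrt{d/L}$. Each regression target is the value of the policy actually followed, so these errors add. Their total is about $(H/L)\,\delta\sqrt{d/L}$, which gives the same equation for $L$.

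**Stochastic systems.** Lookahead by sparse sampling (Kearns et al., 2002) would cost $(A/\delta)^{O(L)}$, which is too much for Theorem 4.3. A multilevel estimator costs only $A^{O(L)}\mathrm{poly}(1/\delta)$.

The resulting policy calls the simulator, so we replace it by a linear policy at a further loss of $O(\delta H)$. Theorem 4.2 shows that this loss is unavoidable.

## 5 Separations

**Value-based vs. model-based learning.** The model-based assumption of Du et al. requires $|P(s'\mid s,a)-\langle\psi(s'),\phi(s,a)\rangle|\le\delta$ for some $\psi$. Suppose a deterministic two-action system satisfies it and has $n$ reachable states at some level. Choosing a predecessor pair for each of these states gives $w(d,n)\le\delta$.

For $\delta\le1/20$, inequality (2) below with $q=\lceil200d\delta^2\rceil$ gives $n\le d^{O(1+d\delta^2)}$. Breadth-first search then learns the system with $Hd^{O(1+d\delta^2)}$ trajectories. So their model-based lower bound is already tight for deterministic systems, up to a logarithm in the exponent.

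In particular, at $\delta=1/(20\sqrt d)$ and $\varepsilon=1/2$, model-based learning is polynomial, while value-based learning needs $2^{\Omega(H^{2/3})}$ trajectories.

**Few vs. many actions.** Consider the target $\varepsilon=8\delta H$, which has no factor $\sqrt d$. With unrestricted action sets it costs $\exp(\Omega(d))$ trajectories, by Theorem 4.1 with $A=m$. With two actions and a generative model, the exponent is $\min\{H,d^{1/3}\}$, up to logarithms.

**Deterministic vs. stochastic systems.** Take $A=2$, $H\ge2$, $\kappa=3$ and $\varepsilon\le1/3$. Deterministic systems can be learned with $\mathrm{poly}(d,H,1/\varepsilon)\,2^{O((d\log d)^{1/3})}$ trajectories. No finite number suffices for stochastic systems, even with known transitions.

## References

- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 2009.
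- J. A. Bagnell, S. Kakade, A. Ng, J. Schneider. Policy search by dynamic programming. *NeurIPS*, 2003.
- A. Barvinok. Thrifty approximations of convex bodies by polytopes. *IMRN*, 2014.
- R. DeVore. Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 2007.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020. (Cited as Du et al.)
- S. Du, J. Lee, G. Mahajan, R. Wang. Agnostic Q-learning with function approximation in deterministic systems. *NeurIPS*, 2020.
- Y. Efroni, M. Ghavamzadeh, S. Mannor. Online planning with lookahead policies. *NeurIPS*, 2020.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- Y. Ke, Z. Zhang, R. Wang. Frozen policy iteration. arXiv:2603.00716, 2026.
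- M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- L. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 1996.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- *Perturbed triangular matrices have high rank: proof and applications.* arXiv:2612.14876, 2026.
- S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.
- Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.
- B. Van Roy, S. Dong. Comments on the Du-Kakade-Wang-Yang lower bounds. arXiv, 2019.
- G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.
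- G. Weisz, A. György, T. Kozuno, C. Szepesvári. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. *NeurIPS*, 2022.
- G. Weisz, A. György, C. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*, 2023.
- D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić, C. Szepesvári. Efficient local planning with linear function approximation. *ALT*, 2022.

## A Proofs of Lower Bounds

### A.1 Proof of Theorem 4.1

Put $L=\ell(m)\le H$, $B=\lfloor H/L\rfloor\ge H/(2L)$ and $\eta=2\varepsilon/B$.

**Transitions and rewards.** The states are pairs $(b,y)$, where $1\le b\le B$ and $y$ is a word of fewer than $L$ actions. The initial state is $(1,\emptyset)$. Action $a$ leads from $(b,y)$ to $(b,ya)$, except that when $ya$ has length $L$ it leads to the root of the next tree. Any levels after tree $B$ have one state each and no reward.

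Fix a set $W$ of $m$ words of length $L$. An instance is specified by $x_1,\dots,x_B\in W$. The pair $((b,y),a)$ pays $\eta$ if $ya=x_b$ and pays 0 otherwise. Thus $V^*(s_0)=2\varepsilon\le1$.

**Features.** Let $w=w(d-1,m)$. Choose $u_1,\dots,u_m,v_1,\dots,v_m\in\mathbb R^{d-1}$ with
$$|\langle u_i,v_{i'}\rangle-\mathbf 1\{i=i'\}|\le w.$$
For each $j\le L$, the words in $W$ have at most $m$ distinct prefixes of length $j$. Give these prefixes distinct indices $i(\cdot)\in\{1,\dots,m\}$.

Set $\phi((b,y),a)=(1,v_{i(ya)})$ if $ya$ is such a prefix. Every other pair has feature $(1,0)$. Neither the transitions nor the features depend on the instance.

**Verifying Assumption 3.1.** Fix a policy $\pi$ and a level of tree $b$ at which the words $ya$ have length $j$. Let $x$ be the prefix of $x_b$ of length $j$. Let $p$ be the probability that $\pi$ completes $x$ to $x_b$, with $p=1$ if $j=L$. Let $c$ be the value of $\pi$ after tree $b$. At this level,
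$$Q^\pi((b,y),a)=c+\eta p\,\mathbf 1\{ya=x\}.$$
The vector $(c,\ \eta p\,u_{i(x)})$ approximates this function with error at most
$$\eta w\le4\varepsilon Lw/H\le\delta.$$
At levels after tree $B$, the zero vector is exact.

**Counting trajectories.** Draw $x_1,\dots,x_B$ independently and uniformly from $W$. Suppose the agent uses at most $N$ trajectories, and run its output policy once as an additional trajectory.

Fix $b$. Condition on the other hidden words and on all randomness of the agent and its policy. A trajectory completes at most one word in tree $b$, wherever it starts. Until $x_b$ is completed, the observations do not depend on $x_b$. The words tried up to that time therefore follow a fixed list of length at most $N+1$. Hence the last trajectory collects the reward of tree $b$ with probability at most $(N+1)/m$.

Summing over $b$, the expected value of the output policy is at most $2\varepsilon(N+1)/m$. For a successful algorithm it is at least $0.9\varepsilon$. Thus $N\ge0.45m-1$. ∎

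### A.2 Proof of Theorem 4.2

Suppose $N\ge1$ trajectories suffice. Give each level $1,\dots,H-1$ exactly $10N$ states, and let every transition be uniform over the next level. At each of these states, one independently and uniformly chosen action pays $\eta=3\varepsilon/(H-1)$. All other rewards are zero. Then $V^*(s_0)=3\varepsilon\le1$.

At each level, $Q^\pi$ is the immediate reward plus a constant. So the feature $\phi\equiv1$ has error at most $\eta/2\le3\varepsilon/H\le\delta$.

The agent observes rewards at no more than a tenth of the states of each level. At every other state, its policy misses the reward with probability at least $1/2$. Its expected suboptimality is therefore at least $3\varepsilon\cdot0.9/2=1.35\varepsilon$. A successful algorithm has expected suboptimality at most $0.9\varepsilon+0.1\cdot3\varepsilon=1.2\varepsilon$, a contradiction. ∎

## B Technical Proofs

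### B.1 Lookahead over Blocks

Divide the levels into $B=\lceil H/L\rceil$ consecutive blocks of length $L$, the last possibly shorter. If $L\le H$, then $B\le2H/L$. Let $Z_b$ be the set of state-action pairs at the last level of block $b$.

Given functions $g_b:Z_b\to\mathbb R$, define the *lookahead function* $F$ as follows. On $Z_b$, put $F=g_b$. At the earlier levels of block $b$, put
$$F(s,a)=\mathbb E[r+F(s')\mid s,a],\qquad\text{where }F(s)=\max_aF(s,a).$$
Note that $Q^\pi$ on $Z_b$ depends only on how $\pi$ acts in later blocks.

**Lemma B.1.** Suppose $|g_b-Q^\pi|\le\eta$ on every $Z_b$, and $\mathbb E_{a\sim\pi(s)}F(s,a)\ge F(s)-\alpha$ at every state. Then $\pi$ is $(2B\eta+H\alpha)$-optimal.

*Proof.* Let $e_b$ be the maximum of $V^*-V^\pi$ on the first level of block $b$, and let $e_{B+1}=0$. On $Z_b$ we have
$$Q^*\le g_b+\eta+e_{b+1},\qquad Q^\pi\ge g_b-\eta.$$
Backward induction through the block gives, at a state with $j$ levels of the block remaining,
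$$V^*(s)\le F(s)+\eta+e_{b+1},\qquad V^\pi(s)\ge F(s)-\eta-j\alpha.$$
Hence $e_b\le e_{b+1}+2\eta+L_b\alpha$, where $L_b$ is the length of block $b$. Sum over $b$. ∎

### B.2 Triangular Systems

For an integer $q\ge1$, put $D=\binom{d+q}{q}$ and $\tau=(7D)^{1/(2q)}$. Since $D\le(e(1+d/q))^q$, we have $1\le\tau\le5\sqrt{1+d/q}$.

**Lemma B.2.** Let $n\ge1$, and let $u_i,x_i\in\mathbb R^d$ for $1\le i\le n$. Suppose that

- $\langle u_i,x_i\rangle=1$ for all $i$;
- $|\langle u_i,x_j\rangle|\le1/\tau$ for $j<i$;
- $|\langle u_i,x_j\rangle|\le R$ for all $i,j$.

Then $n\le2qD\ln(R\tau)$.

*Proof.* The vectors $X_i=x_i^{\otimes q}$ span a space of dimension $D'\le D$. Work in that space, and let $U_i$ be the projection of $u_i^{\otimes q}$ onto it. Then $\langle U_i,X_j\rangle=\langle u_i,x_j\rangle^q$.

Let $G\succ0$ maximize the determinant over the convex hull of the matrices $X_jX_j^\top$. Put $\lambda=(R\tau)^{-2q}\le1$ and
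$$\Sigma_0=\lambda G,\qquad \Sigma_i=\frac{D'\Sigma_{i-1}+X_iX_i^\top}{D'+1}.$$
The matrix $\Sigma_{i-1}$ is a convex combination of $\Sigma_0$ and the $X_jX_j^\top$ with $j<i$. Therefore $U_i^\top\Sigma_{i-1}U_i\le\tau^{-2q}=1/(7D)$. Since $\langle U_i,X_i\rangle=1$, Cauchy–Schwarz gives $X_i^\top\Sigma_{i-1}^{-1}X_i\ge7D$. Consequently,
$$\frac{\det\Sigma_i}{\det\Sigma_{i-1}}=\Big(1+\frac1{D'}\Big)^{-D'}\Big(1+\frac{X_i^\top\Sigma_{i-1}^{-1}X_i}{D'}\Big)\ge\frac8e>e.$$

On the other hand, $\Sigma_n$ is dominated by a matrix in the convex hull, so $\det\Sigma_n\le\det G$. Thus $e^n\lambda^{D'}\le1$, which gives the claim. ∎

The lemma yields a form of Alon's bound:
$$w(d,m)\ge\frac1{2\tau}\ge\frac1{10\sqrt{1+d/q}}\qquad\text{whenever }m\ge7D^2.\tag{2}$$
Otherwise, dividing each row of a best approximation by its diagonal entry gives a system as in the lemma with $R=1$. This would force $m\le D\ln(7D)<7D^2$.

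### B.3 Core Sets

We use the theorem of Haussler and Welzl (1987). For a family of sets of VC dimension $v$, a probability measure, and $0<\gamma\le1/2$, some set of $O((v/\gamma)\log(v/\gamma))$ points meets every member of measure at least $\gamma$.

**Lemma B.3.** Let $m>d$ and $w=w(d,m)$. Then $w\ge1/(d+1)$. Moreover, every finite set $Z$ with features $\phi:Z\to\mathbb R^d$ has a subset $C$ of size $O(dm^2\log m)$ such that
$$\max_{z\in C}|\langle u,\phi(z)\rangle|\ge w\max_{z\in Z}|\langle u,\phi(z)\rangle|\qquad\text{for all }u\in\mathbb R^d.$$

*Proof.* A matrix whose entries differ from those of $I_{d+1}$ by less than $1/(d+1)$ is invertible. This proves the first claim.

For the second, scaling and a change of sign let us consider only vectors $u$ with
$$\max_z|\langle u,\phi(z)\rangle|=\langle u,\phi(z_u)\rangle=1\quad\text{for some }z_u\in Z.$$
Put $Z(u)=\{z:|\langle u,\phi(z)\rangle|\ge w\}$. We claim that some distribution on $Z$ gives mass at least $m^{-2}$ to every $Z(u)$.

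Suppose not. There are finitely many sets $Z(u)$, so the minimax theorem gives a distribution on $u$ with $\Pr[z\in Z(u)]<m^{-2}$ for every $z$. Draw $u_1,\dots,u_m$ independently from it. By a union bound, with positive probability $z_{u_j}\notin Z(u_i)$ for all $i\ne j$. The matrix $(\langle u_i,\phi(z_{u_j})\rangle)_{i,j}$ then has rank at most $d$ and distance less than $w$ from $I_m$. This contradicts the definition of $w$.

Each $Z(u)$ is cut out by a union of two halfspaces, so the family has VC dimension $O(d)$. Apply the Haussler–Welzl theorem with $\gamma=m^{-2}$. ∎

### B.4 Lookahead with Random Transitions

**Lemma B.4.** Suppose $g_b$ is known and takes values in $[0,1]$, and let $0<\beta\le1$. At any pair in block $b$, one can estimate $F(s,a)$ with root-mean-square error at most $\beta$ using $A^{O(L)}\beta^{-5}$ one-step queries to a generative model.

*Proof.* Put $\rho=7\sqrt A$. For a pair $j$ levels before $Z_b$ and each $n\ge0$, we construct an estimator $X_j^n$ with $L_2$ error at most $\rho^j2^{-n}$ and cost at most $(6A)^j32^n$. For $j=0$, use $g_b$ itself.

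For $j\ge1$, define a random variable $\Delta_l$ as follows. Draw $(r,s')$ from $(s,a)$. Using this same draw in both terms, put
$$\Delta_l=Y^l-Y^{l-1},\qquad Y^l=r+\max_{a'}X_{j-1}^l(s',a'),\qquad Y^{-1}=0.$$
Let $X_j^n$ be the sum over $l=0,\dots,n$ of the average of $16^{n-l}$ independent copies of $\Delta_l$.

The variable $Y=r+F(s')$ lies in $[0,2]$ and has mean $F(s,a)$. Write $c=\sqrt A\,\rho^{j-1}\ge1$. By induction, $\|Y^l-Y\|_2\le c\,2^{-l}$ for $l\ge0$. Hence $\|\Delta_l\|_2\le3c\,2^{-l}$, including for $l=0$.

Since $\mathbb EX_j^n=\mathbb EY^n$, the bias is at most $c\,2^{-n}$. The standard deviation is at most
$$\sum_{l=0}^n4^{-(n-l)}\,3c\,2^{-l}\le6c\,2^{-n}.$$
The total error is therefore at most $7c\,2^{-n}=\rho^j2^{-n}$. The cost is at most
$$\sum_{l=0}^n16^{n-l}\big(1+2A(6A)^{j-1}32^l\big)\le(6A)^j32^n.$$
Finally, take the least $n$ with $2^n\ge\rho^L/\beta$. ∎

## C Deterministic Systems in the RL Model

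We prove Theorem 4.4. Its hypotheses imply $\delta<1$. Use the blocks of Section B.1 and the number $\tau$ of Section B.2. The agent can return to any state it has seen by replaying the actions that led there.

**Covered pairs.** The algorithm keeps lists $C_b\subseteq Z_b$, initially empty. Put $\|u\|_b=\max_{z\in Z_b}|\langle u,\phi(z)\rangle|$. Call $z\in Z_b$ *covered* if $|\langle u,\phi(z)\rangle|\le2\delta\tau$ for every $u$ satisfying
$$\|u\|_b\le4\quad\text{and}\quad|\langle u,\phi(z')\rangle|\le2\delta\ \text{ for all }z'\in C_b.\tag{3}$$

**Rollouts.** A rollout starts from a state at the first level of a block $c$ and uses vectors $\theta_c,\dots,\theta_B$.

1. Try all action sequences through block $c$. There are at most $A^L$.
2. If one of them ends at an uncovered pair $z\in Z_c$, add $z$ to $C_c$ and *restart*. Store its path, reward and successor.
3. Otherwise, compute $F$ on the explored part of the block with $g_c=\langle\theta_c,\phi\rangle$. Follow its greedy actions, breaking ties by a fixed order, and continue with the next block.

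**Passes.** A pass processes $b=B,\dots,1$. For each $z\in C_b$, let $y(z)$ be the reward of $z$ plus the return of a rollout from its successor. That return is zero if $b=B$. Choose
$$\theta_b\in\operatorname*{arg\,min}_{\|\theta\|_b\le2}\ \max_{z\in C_b}|\langle\theta,\phi(z)\rangle-y(z)|,$$
taking $\theta_b=0$ if $C_b$ is empty. The pass ends with a rollout from $s_0$, whose action sequence is returned. A restart begins a new pass and keeps the lists.

**Number of trajectories.** Let $z_1,z_2,\dots$ be the pairs added to $C_b$. When $z_i$ is added, some $u_i$ satisfies (3) and has $t_i=\langle u_i,\phi(z_i)\rangle$ with $|t_i|>2\delta\tau$. Lemma B.2 applies to the vectors $u_i/t_i$ and $\phi(z_i)$ with $R=2/(\delta\tau)$. It gives $|C_b|\le2qD\ln(2/\delta)=n$.

There are therefore at most $Hn+1$ passes. Each has at most $Hn+1$ rollouts, and each rollout costs at most $HA^L$ trajectories.

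**Correctness.** Consider the last pass. For the analysis, define a policy $\pi$ backward over the blocks. On block $b$, it is greedy, with the same tie-breaking, for the lookahead function of
$$g_b(z)=\begin{cases}\langle\theta_b,\phi(z)\rangle&\text{if $z$ is covered,}\\ Q^\pi(z)&\text{otherwise.}\end{cases}$$
This is well defined because $Q^\pi$ on $Z_b$ depends only on later blocks.

No search in the last pass meets an uncovered pair. So all rollouts of that pass follow $\pi$, and $y=Q^\pi$ on each $C_b$.

Let $\theta^\pi$ be the vector given by Assumption 3.1 at the level of $Z_b$. It has $\|\theta^\pi\|_b\le1+\delta\le2$ and residual at most $\delta$. Hence $\theta_b$ also has residual at most $\delta$, and $\theta_b-\theta^\pi$ satisfies (3). It follows that $|g_b-Q^\pi|\le\delta+2\delta\tau\le3\delta\tau$ on all of $Z_b$.

By Lemma B.1 with $\alpha=0$, the suboptimality of $\pi$ is at most
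$$6B\delta\tau\le\frac{60\,\delta H}{L}\sqrt{1+d/q}\le\varepsilon.$$
The returned action sequence is the one that $\pi$ takes from $s_0$. ∎

## D General MDPs in the Generative Model

We prove Theorem 4.3. Put $L=\ell(m)$ and $w=w(d,m)$, so that $A^L\le Am$. First suppose $m\le A^H$, which gives $L\le H$.

Increasing $\delta$ preserves Assumption 3.1. Since $w\ge1/(d+1)$, we may assume $\delta\ge\varepsilon/(40H(d+1))$ without violating the hypotheses.

**Step 1: a policy that calls the simulator.** We construct $\pi$ for $b=B,\dots,1$. Suppose it has been defined on all later blocks.

Take $C_b\subseteq Z_b$ from Lemma B.3. Estimate $Q^\pi$ at each pair of $C_b$ by averaging rollouts. By Hoeffding's inequality, polynomially many rollouts make all estimates, in all blocks, accurate to $\delta$ with probability at least $0.95$. Assume this event.

Let $\theta_b$ minimize the largest residual on $C_b$. Both $\theta_b$ and the vector $\theta^\pi$ of Assumption 3.1 have residual at most $2\delta$. Their predictions thus differ by at most $4\delta$ on $C_b$, and by at most $4\delta/w$ on $Z_b$. Let $g_b$ be $\langle\theta_b,\phi\rangle$ clipped to $[0,1]$. Then
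$$|g_b-Q^\pi|\le5\delta/w\quad\text{on }Z_b.$$

At a state $s$ in block $b$, the policy $\pi$ estimates every $F(s,a)$ by Lemma B.4 with $\beta=\delta/(2\sqrt A)$. It then plays the action with the largest estimate. It uses fresh randomness at every step, so its action distribution depends only on $s$. Assumption 3.1 therefore applies to it.

The expected loss of this choice relative to $F(s)$ is at most $2\sqrt A\,\beta=\delta$. The estimator uses only $g_b$ and one-step queries, so each action costs $A^{O(L)}\delta^{-5}$ queries. By Lemma B.1,
$$V^*(s_0)-V^\pi(s_0)\le\frac{20\,\delta H}{Lw}+\delta H\le\frac\varepsilon2+\delta H.\tag{4}$$

In a deterministic system, compute $F$ exactly by enumeration instead. The term $\delta H$ then disappears, and we return the action sequence that $\pi$ takes from $s_0$.

**Step 2: removing the simulator.** For a general MDP, let $\pi_\theta(s)=\arg\max_a\langle\theta,\phi(s,a)\rangle$, with ties broken by a fixed order. We construct $\hat\pi$ for $h=0,\dots,H-1$.

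Draw $n$ states at level $h$ by running the part of $\hat\pi$ already constructed. For each such state $s$ and each action $a$, play $a$ and then follow $\pi$, obtaining a return $Y_a\in[0,1]$. At level $h$, let $\hat\pi$ be a policy $\pi_\theta$ that maximizes the empirical mean of $Y_{\pi_\theta(s)}$.

On $n$ states, $\pi_\theta$ is determined by the signs of at most $nA^2$ linear forms in $\theta$. It therefore has at most $(2nA^2+1)^d$ behaviours. By symmetrization and Hoeffding's inequality, a polynomial $n$ makes all these empirical means accurate to $\delta/2$, at every level, with probability at least $0.95$.

The candidate $\theta=\theta_h^\pi$ satisfies $Q^\pi(s,\pi_\theta(s))\ge V^\pi(s)-2\delta$ at every state of level $h$. The empirical maximizer loses at most a further $\delta$ in expectation. Telescoping along a trajectory of $\hat\pi$ gives
$$V^{\hat\pi}(s_0)-V^\pi(s_0)=\sum_{h=0}^{H-1}\mathbb E^{\hat\pi}\big[Q^\pi(s_h,\hat\pi(s_h))-V^\pi(s_h)\big]\ge-3\delta H.$$
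With (4) and $\kappa\le1/8$, the suboptimality of $\hat\pi$ is at most $\varepsilon/2+4\delta H\le\varepsilon$. The total failure probability is at most $0.1$, and the total cost is $\mathrm{poly}(m,A,H,1/\varepsilon)$.

**The case $m>A^H$.** For a deterministic system, try all action sequences. For a general MDP, increase $\delta$ until $\kappa=1/8$ and append one level with no reward. Use a single block of length $H+1\le L$ with $g_1=0$. No regression is needed, and the policy of Step 1 is $\delta H$-optimal. Step 2 is unchanged. ∎

## E Proofs of the Cube-Root Law and the Threshold

### E.1 Proof of Theorem 4.5

**Lower bound.** The claim is trivial if $K<24$. Otherwise, let $L=\lfloor K/12\rfloor\ge2$ and $m=2^L$. By (1) and $d-1\ge d/2$,
$$4L\,w(d-1,m)\le\min\{2L,\ 14L^{3/2}/\sqrt d\}.$$
We have $L\le\kappa/6$ or $L\le(d\kappa^2)^{1/3}/6$. Since $6^{3/2}>14$, the right side is at most $\kappa$ in either case. Theorem 4.1 gives
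$$N\ge0.45\cdot2^L-1\ge\tfrac15\,2^{K/12}-1.$$
This applies to both settings.

**Upper bound.** We may assume $\kappa\ge d^{-1/2}$, because increasing $\delta$ to this point changes the claimed bound by only a polynomial in $d$. Put
$$t=(d\kappa^2)^{1/3},\qquad\Lambda=\log(d+1),\qquad q=\lceil t\Lambda^{-2/3}\rceil,\qquad D=\binom{d+q}{q}.$$
Since $D\le(d+1)^q$,
$$\log D\le\Lambda+t\Lambda^{1/3},\qquad\kappa\sqrt{1+d/q}\le\kappa+t\Lambda^{1/3}.\tag{5}$$

For (a), let $L=\lceil60\kappa\sqrt{1+d/q}\,\rceil$. If $L\le H$, Theorem 4.4 and (5) give the bound $\mathrm{poly}(d,H,1/\varepsilon)\,2^{O(\kappa+t\Lambda^{1/3})}$. Exhaustive search always works with $2^H$ trajectories. This covers the case $L>H$ and gives the minimum with $H$.

For (b), let $m=2^L$ with
$$L=\Big\lceil\max\big\{400\kappa\sqrt{1+d/q},\ \log(7D^2)\big\}\Big\rceil.$$
Then $m>d$, and (2) gives $\kappa\le L\,w(d,m)/40$. Theorem 4.3 and (5) give the same bound as in (a). Taking $m=\max\{2^H,d\}+1$ instead gives the minimum with $H$. ∎

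### E.2 Proof of Corollary 4.6

If $\kappa=O(\log d/\sqrt d)$, use $q=1$ in the two upper-bound arguments above. Then $D=d+1$ and $L=O(\log d)$, so the cost is polynomial.

For the converse, we use the standard polynomial construction of nearly orthogonal vectors (see DeVore, 2007). Fix an integer $t\ge1$. For large $d$, choose a prime $p$ between $\sqrt{d-1}/2$ and $\sqrt{d-1}$.

There are $m=p^{t+1}$ polynomials of degree at most $t$ over $\mathbb F_p$. The normalized indicator vectors of their graphs lie in $\mathbb R^{p^2}$. Distinct polynomials agree at no more than $t$ points, so the Gram matrix of these vectors shows that $w(d-1,m)\le t/p$. Hence
$$4\,\ell(m)\,w(d-1,m)=O(t^2\log d/\sqrt d).$$
Also, $m\le2^H$ for large $d$, because $H/\log d\to\infty$.

If $\kappa\sqrt d/\log d$ is unbounded, Theorem 4.1 therefore applies for infinitely many $d$ and gives $N=\Omega_t(d^{(t+1)/2})$. Since $t$ is arbitrary, the sample complexity is not polynomial. ∎
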